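# Shock laws in the stiff limit of Hessian-driven damping; application to strings and membranes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex constraint is penalized with stiffness $1/\lambda$ and damped through the Hessian of the penalty with coefficient $2\epsilon\sqrt\lambda$. We identify the shock law that appears as $\lambda\to0$. For a particle in a convex set with nonempty interior (arbitrary in finite dimension, of class $C^{1,1}$ in a Hilbert space), a subsequence converges to a motion that obeys Newton's law at all regular boundary points. This answers, away from corners, a question of Attouch, Maingé and Redont. For a membrane above an obstacle, the restitution coefficient depends on the speed of the contact front. In any dimension, take data of locally finite energy that start off the obstacle and have a continuous free evolution. On the spacelike part of the first front $t=\tau(x)$, every limit rebounds with coefficient $\exp(-\pi\epsilon/\sqrt{1-\epsilon^2-|\nabla\tau|^2})$, or with coefficient $0$ where the radicand is not positive. For an unloaded clamped string above a flat obstacle, with finite-energy data at rest on the initial contact set, the whole family converges strongly, through all successive impacts, to an explicit solution obeying this law.

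**Key words:** contact front; Hessian-driven damping; hyperbolic obstacle problem; impact dynamics; restitution coefficient; singular limit.

**AMS Subject Classification:** 35L85, 35B25, 34A60, 70F35, 74M20.

## 1 Introduction

Let $K$ be a closed convex subset of a real Hilbert space $\mathcal H$, and let $\Phi_\lambda=\frac1{2\lambda}\operatorname{dist}^2(\cdot,K)$. Attouch, Maingé and Redont [3] model shocks against $\partial K$ by

$$\ddot u+\alpha\dot u+\beta\frac d{dt}\nabla\Phi_\lambda(u)+\nabla\Phi_\lambda(u)+\nabla\Psi(u)=0,\qquad \beta=2\epsilon\sqrt\lambda. \tag{1.1}$$

Developing an idea of [1], they write (1.1) as a well-posed first-order system. Their computations suggest that, as $\lambda\to0$, the normal velocity is reversed at each shock and multiplied by $\mathbf e(\epsilon)$, where

$$\mathbf e(\epsilon)=\exp\Big(-\frac{\pi\epsilon}{\sqrt{1-\epsilon^2}}\Big)\ \ (0\le\epsilon<1),\qquad \mathbf e(\epsilon)=0\ \ (1\le\epsilon\le\infty).$$

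They leave the proof open [3, §6.2]. Their other guiding example is a membrane above an obstacle. Take $\mathcal H=L^2$, $K=\{u\ge0\}$, $\alpha=0$, and let $\Psi$ be the Dirichlet energy with a load $f$. Then (1.1) becomes

$$u_{tt}-\Delta u=f+\mu_\lambda+\beta\,\partial_t\mu_\lambda,\qquad \mu_\lambda=u^-/\lambda,\qquad u^-=\max(-u,0). \tag{1.2}$$

An obstacle $\chi\in H^2_{loc}$ reduces to this case by subtraction. Only the contact potential is damped here, as in [3, §6]; the model of [3, §5] also has a bulk viscosity.

Our purpose is to determine the shock laws hidden in (1.1) and (1.2). They turn out to be different.

Section 2 treats the particle. We prove the expected law at every regular boundary point, when $K$ has interior points and is either finite-dimensional or of class $C^{1,1}$ (Theorem 2.1). All ways of letting $\beta$ and $\lambda$ vanish are covered, including the hard constraint $\lambda=0$.

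A membrane reaches the obstacle along a front $t=\tau(x)$, and tension lowers its effective mass across this front to $1-|\nabla\tau|^2$. Where $|\nabla\tau|<1$, the resulting law is

$$u_t(\tau^+)=-\,\mathbf e\Big(\frac{\epsilon}{\sqrt{1-|\nabla\tau|^2}}\Big)\,u_t(\tau^-). \tag{1.3}$$

Thus, for $0<\epsilon<1$, no constant restitution coefficient describes the limit. The shock is completely inelastic as soon as the front speed $1/|\nabla\tau|$ drops to $(1-\epsilon^2)^{-1/2}$. After the preparations of Section 3, we prove two main results.

- In any dimension, (1.3) holds on the first front, for every limit of (1.2). The data have locally finite energy, start off the obstacle, and have a continuous free evolution (Theorem 4.1). Strong convergence past the front follows when the outgoing wave is smooth and rising (Corollary 4.1).
- For an unloaded clamped string above a flat obstacle, with finite-energy data at rest on the initial contact set, the whole family converges strongly for all time. The limit is explicit and obeys (1.3) at every impact (Theorem 5.1).

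For such data the front is merely Lipschitz and may contain characteristic pieces, so no boundary-layer expansion is available. We use a blow-up, in the spirit of [10], to bound from below both the impulse and the dissipated energy. The energy balance then forces equality, since a larger impulse would send back more energy than is left.

Let us compare with earlier work. In finite dimension, elastic shocks were studied by Schatzman [15]. Paoli and Schatzman [13] obtained Newton's law for smooth boundaries from a different damped penalization. For the string, fronts of influence go back to Amerio and Prouse [2] and Schatzman [16]. Solutions with a prescribed constant restitution coefficient are studied in [7, 9]. The closest result is that of Bamberger and Schatzman [4], who proved strong convergence of the undamped penalization for a flat obstacle; this is the case $\epsilon=0$ of our string theorem. Viscoelastic strings and membranes with constraints are treated in [6, 11], and a variational scheme in [5]. To our knowledge, (1.3) is new for $0<\epsilon<1$, and in dimension $d\ge2$ no rebound law had been derived from a penalization of the obstacle, even for $\epsilon=0$.

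We claim no shock law at corners of $K$, where continuity with respect to the data can fail [12]. For $d\ge2$ we do not treat later fronts.

Below, $P$ is the projection onto $K$, $T_K$ and $N_K$ are the tangent and normal cones, and $\Box=\partial_t^2-\Delta$.

## 2 Newton's law in a convex set

We make the following assumptions.

**(A1)** $\Psi$ is differentiable and bounded below, $\nabla\Psi$ is Lipschitz on bounded sets, $\alpha\ge0$, $u_0\in K$ and $v_0\in T_K(u_0)$.

**(A2)** $K=\{g\le0\}$, where $g$ is convex and continuous and $g(c)<0$ for some $c$. Moreover, either (i) $\dim\mathcal H<\infty$ and $g+1$ is the gauge of $K$ centred at $c$, or (ii) $\nabla g$ exists and is Lipschitz on bounded sets.

Case (i) includes every closed convex set with nonempty interior. A boundary point is *regular* if its normal cone is a half-line. In case (ii) all boundary points are regular.

For $\beta>0$ and $\lambda\ge0$ consider

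$$\dot u+z=p,\qquad \dot p+\alpha\dot u+\nabla\Psi(u)+z/\beta=0,\qquad (u,p)(0)=(u_0,v_0), \tag{2.1}$$

where $z=\beta\nabla\Phi_\lambda(u)$ if $\lambda>0$, and $z\in N_K(u)$ if $\lambda=0$. After a linear change of the auxiliary variable, these are systems (6.10) and (4.2) of [3]. By [3, Theorems 3.1, 4.1 and Remark 4.4], there is a unique global solution, and

$$\tfrac12|\dot u|^2+\Psi(u)\le\tfrac12|v_0|^2+\Psi(u_0)\quad\text{a.e.} \tag{2.2}$$

We call *motion* a locally Lipschitz curve $u$ in $K$, with $\dot u$ locally of bounded variation, $u(0)=u_0$ and $\dot u(0^+)=v_0$, such that

$$\int\big\langle d\dot u+(\alpha\dot u+\nabla\Psi(u))\,dt,\ \zeta-u\big\rangle\ge0 \tag{2.3}$$

for all continuous $K$-valued $\zeta$ equal to $u$ for large $t$. This is the usual meaning of $\ddot u+\alpha\dot u+\nabla\Psi(u)+N_K(u)\ni0$.

**Theorem 2.1** *Assume (A1)-(A2). Let $\beta_j>0$ and $\lambda_j\ge0$ tend to $0$, with $\beta_j/(2\sqrt{\lambda_j})\to\epsilon\in[0,\infty]$. A subsequence of the solutions of (2.1) converges locally uniformly, with velocities converging in $L^2_{loc}$, to a motion $u$. Whenever $t>0$ and $u(t)$ is a regular boundary point with unit normal $n$,*

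$$\dot u(t^+)=\dot u(t^-)-(1+\mathbf e(\epsilon))\langle\dot u(t^-),n\rangle\,n .$$

**Proof:** We work on $[0,T]$ and often omit $j$. A diagonal extraction in $T$ is understood.

**(a) Estimates.** By (2.2), $u$ and $G=-\alpha\dot u-\nabla\Psi(u)$ are bounded. Put $\Phi_0=0$. Since $\langle z,\dot u\rangle=0$ a.e. when $\lambda=0$, in all cases

$$\frac d{dt}\Big(\tfrac12|p|^2+\Phi_\lambda(u)\Big)=\langle p,G\rangle-|z|^2/\beta. \tag{2.4}$$

Hence $p$, $z$ and $\Phi_\lambda(u)$ are bounded, and $z\to0$ in $L^2$. If $B(c,r)\subset K$, then $\langle z,u-c\rangle\ge r|z|$. Differentiating $\langle p,u-c\rangle$ gives

$$\int_0^T|z|/\beta\le C,\qquad\text{hence}\qquad \int_0^T\Phi_\lambda(u)\le C\sqrt\lambda. \tag{2.5}$$

So $p$ is bounded in $BV$, and we may assume that $\Phi_\lambda(u)\to0$ a.e.

**(b) Compactness.** In case (i), the theorems of Ascoli and Helly give a subsequence with $u_j\to u$ uniformly and $p_j\to p$ pointwise.

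In case (ii), write $z_j/\beta_j=\dot k_j\nabla g(Pu_j)$ with $\dot k_j\ge0$ and $k_j(0)=0$. By convexity, $|\nabla g|$ is bounded below on bounded parts of $\partial K$. So the $k_j$ are bounded, and we may assume that they converge pointwise. The curves $\nabla g(Pu_j)$ are equi-Lipschitz. Integrating the second equation of (2.1), and integrating by parts the term containing $k_i-k_j$, we get

$$|p_i-p_j|(t)\le C\sup_{[0,t]}|u_i-u_j|+C|k_i-k_j|(t)+C\|k_i-k_j\|_{L^1}.$$

The first equation and Gronwall's lemma show that $(u_j)$ is uniformly Cauchy. Then $(p_j(t))$ is Cauchy for each $t$.

**(c) The inclusion.** In both cases $u$ stays in $K$, and $\dot u_j\to\dot u=p$ in $L^2$. Passing to the limit in $\int\langle z_j/\beta_j,\zeta-Pu_j\rangle\le0$ gives (2.3), including the possible jump of $p$ at $0$. Thus $v_0-p(0^+)\in N_K(u_0)$, while $|p(0^+)|\le|v_0|$ by (2.4). As $v_0\in T_K(u_0)$, this forces $p(0^+)=v_0$.

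**(d) Reduction to the normal direction.** Let $u(t_0)$ be regular. Multiply $g$ by a constant so that $\partial g(u(t_0))=\{n\}$. Subgradients at nearby points then tend to $n$. Set $V_{in}=\langle\dot u(t_0^-),n\rangle\ge0$ and $V_{out}=\langle\dot u(t_0^+),n\rangle\le0$.

By a diagonal argument, choose $a_j<t_0<b_j<b_j'$, all tending to $t_0$, such that:

- $p_j(a_j)\to\dot u(t_0^-)$ and $\Phi_{\lambda_j}(u_j(a_j))\to0$;
- $p_j(b_j)$ and $p_j(b_j')$ tend to $\dot u(t_0^+)$;
- $(b'_j-b_j)/\sqrt{\lambda_j}\to\infty$.

On $[a_j,b_j']$ we have $z=|z|(n+o(1))$. By (2.5), the tangential part of $p$ varies there by $o(1)$. The functions $x=g(u)$ and $y=\langle p,n\rangle$ satisfy

$$\dot x=y-|z|+r,\qquad \dot y=-|z|/\beta+\rho,\qquad \|r\|_\infty+\|\rho\|_{L^1}\to0. \tag{2.6}$$

If $\lambda>0$, then $x^+=(1+o(1))\operatorname{dist}(u,K)$, so $|z|=(1+o(1))\beta x^+/\lambda$. If $\lambda=0$, then $x\le0$ and $x|z|=0$. By (2.4) and (2.6), for $s\le t$ in this interval,

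$$y(t)\le y(s)+o(1),\qquad y(t)^2\le y(s)^2+2\Phi_\lambda(u(s))+o(1). \tag{2.7}$$

In particular $V_{out}=0$ if $V_{in}=0$. Assume from now on that $V_{in}>0$.

**(e) The case $\epsilon<\infty$.** There is a first time $c_j\in[a_j,b_j]$ with $x\ge0$; otherwise $V_{out}=V_{in}$. At that time $x/\sqrt\lambda\to0$ and $y\to V_{in}$. By (2.6) and Gronwall's lemma, $(x/\sqrt\lambda,y)(c_j+\sqrt\lambda\,s)$ converges, locally uniformly in $s\geq0$, to the solution of

$$X'=Y-2\epsilon X^+,\qquad Y'=-X^+,\qquad (X,Y)(0)=(0,V_{in}).$$

While $X>0$ this is the oscillator $X''+2\epsilon X'+X=0$. Hence $(X^+,Y)\to(0,-\mathbf e(\epsilon)V_{in})$ as $s\to\infty$. Apply (2.7) between $c_j+\sqrt\lambda\,s$ and $b'_j$, then let $j\to\infty$ and $s\to\infty$. We obtain $V_{out}\le-\mathbf e(\epsilon)V_{in}$ and $|V_{out}|\le\mathbf e(\epsilon)V_{in}$, which is the law.

**(f) The case $\epsilon=\infty$.** Subtracting $\int\rho$ from $y$, we may assume $\rho=0$. Put $q=y-2x^+/\beta$, so that $q(a_j)\to V_{in}$. Where $z=0$, we have $\dot q=0$ a.e. Where $z\ne0$, a.e. and for large $j$,

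$$\beta\dot q=|z|-4x/\beta-2(q+r)\ge-2(q+r)\quad(\lambda>0),\qquad \beta\dot q=-(q+r)\quad(\lambda=0).$$

The last equality uses $\dot x=0$ a.e. on $\{x=0\}$. So $\dot q\ge0$ a.e. where $q<-\|r\|_\infty$. Therefore $y\ge q\ge-o(1)$, and $V_{out}=0$. •

## 3 The penalized membrane

From now on $\epsilon\in[0,\infty)$ is fixed and $\beta=2\epsilon\sqrt\lambda$. We consider (1.2) on $[0,\infty)\times\mathbb R^d$, with $(u,u_t)(0)=(u_0,v_0)\in H^1_{loc}\times L^2_{loc}$ and $f\in L^2_{loc}([0,\infty)\times\mathbb R^d)$. A *cone* is a set $\mathcal C=\{t\ge0,\ t+|x-x_0|<T\}$.

### 3.1 Existence and energy

As in (2.1), set $p=u_t-\beta\mu_\lambda$, so that $p_t=\Delta u+f+\mu_\lambda$. The *free wave* $w$ solves $\Box w=f$ with data $(u_0,\ v_0-\beta u_0^-/\lambda)$. With $|D|=\sqrt{-\Delta}$, equation (1.2) reads

$$u(t)=w(t)+\int_0^t\Big(\frac{\sin(t-s)|D|}{|D|}+\beta\cos(t-s)|D|\Big)\frac{u^-(s)}\lambda\,ds. \tag{3.1}$$

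The operator in parentheses is bounded on $L^2$ and moves supports by at most $t-s$. Picard iteration therefore gives a unique solution in each cone. By Gronwall's lemma, two solutions satisfy

$$\|u-\tilde u\|_{L^2(\mathcal C)}\le C(T,\beta,\lambda)\,\|w-\tilde w\|_{L^2(\mathcal C)}. \tag{3.2}$$

In particular, $u=w$ in any cone where $w\ge0$.

Applying (3.2) to spatial translates gives $\nabla u\in L^2_{loc}$, and differentiating (3.1) then gives $u_t\in L^2_{loc}$. So the right side of (1.2) is in $L^2_{loc}$, and the solution $u_\lambda$ satisfies

$$\partial_tE_\lambda-\operatorname{div}(u_t\nabla u)=fu_t-D_\lambda, \tag{3.3}$$

$$E_\lambda=\tfrac12(u_t^2+|\nabla u|^2)+\frac{(u^-)^2}{2\lambda},\qquad D_\lambda=\frac\beta\lambda|\partial_tu^-|^2 .$$

We shall test (3.3) with the weight attached to a cone,

$$\varphi=\exp(-t)\,(T-t-|x-x_0|)^+,\qquad \varphi_t+|\nabla\varphi|=-\varphi. \tag{3.4}$$

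Suppose that the data and $E_\lambda(0)$ are locally bounded in their respective spaces. Then (3.3) bounds $E_\lambda$ locally in $L^\infty_tL^1_x$, and $D_\lambda$ locally in $L^1$. So $p$ is locally bounded in $L^\infty_tL^2_x$, and its equation bounds $\mu_\lambda$ locally in $L^1$. Along a subsequence, $u_\lambda\rightharpoonup u$ in $H^1_{loc}$, while $\mu_\lambda\rightharpoonup\mu$ and $D_\lambda\rightharpoonup D$ as nonnegative measures on $\{t\ge0\}$. We call $(u,\mu,D)$ a *limit point*. It satisfies $u\ge0$ and $\Box u=f+\mu$ for $t>0$.

### 3.2 The plane layer

For $|\sigma|<1$ and $V\le0$, put $\kappa=1-|\sigma|^2$ and $e=\mathbf e(\epsilon/\sqrt\kappa)$. Let $\omega$ solve

$$\kappa\omega''=\omega^-+2\epsilon(\omega^-)',\qquad \omega(s)=Vs\ \text{ for }s\le0 .$$

Then $\omega(t-\sigma\cdot x)$ solves (1.2) with $\lambda=1$ and $f=0$. While negative, $\omega$ is an oscillator with damping ratio $\epsilon/\sqrt\kappa$. Hence $\omega^-\to0$ and $\omega'\to-eV$ at $+\infty$. Integrating the equation against $1$ and against $\omega'$ gives

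$$\int\omega^-=\kappa(1+e)|V|,\qquad 2\epsilon\int|(\omega^-)'|^2=\tfrac12\kappa(1-e^2)V^2. \tag{3.5}$$

**Lemma 3.1** *Let $u_n$ solve (1.2) in a cone $\mathcal C$, with $\lambda=h_n^2\to0$ and free wave $w_n$. Let $P_n=(t_n,x_n)$ stay in a compact subset of the interior of $\mathcal C$. Suppose that*

*(i) for some $\theta<1$, $w_n\ge0$ on $\mathcal C\cap\{t-t_n<-\theta|x-x_n|\}$;*

*(ii) $w_n(P_n+h_n\,\cdot)/h_n\to V(t-\sigma\cdot x)$ in $L^2_{loc}$.*

*Then $U_n=u_n(P_n+h_n\,\cdot)/h_n$ tends to $U=\omega(t-\sigma\cdot x)$ in $L^2_{loc}$. Consequently, for every bounded open set $O$,*

$$\int_OU_n^-\to\int_OU^-,\qquad \liminf\int_O|\partial_tU_n^-|^2\ge\int_O|\partial_tU^-|^2 .$$

**Proof:** We may assume $\theta\ge|\sigma|$. The set in (i) is a union of cones, so $u_n=w_n\geq0$ there. Fix $R>0$. In $\{t+|x|<R\}$, both $U_n^-$ and $U^-$ vanish before the time $-\theta R/(1-\theta)$. From that time on, $U_n$ and $U$ satisfy (3.1) with $\lambda=1$ and $\beta=2\epsilon$, and their free terms are the functions in (ii). Apply (3.2), then weak lower semicontinuity. •

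### 3.3 The contact front

Let $w$ be continuous, with $w(0,\cdot)\ge0$, and let $A$ be the closure of $\{t\ge0,\ w<0\}$. If $A\neq\emptyset$, define

$$\tau(x)=\min_{(s,y)\in A}\big(s+|x-y|\big),\qquad \Sigma=\{t=\tau(x)\}.$$

The function $\tau$ is 1-Lipschitz, and $w\ge0$ on $\{t\le\tau\}$. Let $\Gamma$ be the set where $\tau$ is differentiable with $|\nabla\tau|<1$. Put $\kappa=1-|\nabla\tau|^2$ and, on $\Gamma$, $e=\mathbf e(\epsilon/\sqrt\kappa)$.

For $x\in\Gamma$ the minimum is attained at $y=x$, since otherwise $\tau$ would decrease with slope one towards $y$. Hence

$$w(\tau(x),x)=0\quad\text{for }x\in\Gamma. \tag{3.6}$$

We write $V$ for the trace of $w_t$ on $\Sigma$ above $\Gamma$; it is defined in Sections 4 and 5. Off $\Gamma$ we set $V=e=0$. In view of (3.5), we introduce two measures on $\Sigma$, parametrized by $x$:

$$\mu_*=\kappa(1+e)|V|\,dx,\qquad D_*=\tfrac12\kappa(1-e^2)V^2\,dx. \tag{3.7}$$

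## 4 The shock law at the first front

In this section the data do not depend on $\lambda$, and we assume:

**(B)** the free wave $w$ is continuous on $\{t\ge0\}$, positive at $t=0$, and negative somewhere.

Continuity is automatic if $d=1$, and for smooth data in any dimension. Under (B), $\tau>0$, and $u_\lambda=w$ on $\{t<\tau\}$.

### 4.1 Traces and statement

For $v\in H^1_{loc}$, set $\hat v(s,x)=v(\tau(x)+s,x)$ and $Y_v(s)=(\sqrt\kappa\,\partial_s\hat v,\nabla\hat v)(s,\cdot)$. The energy flux and the conormal derivative on the graph of $\tau+s$ are

$$\tfrac12(v_t^2+|\nabla v|^2)+v_t\nabla\tau\cdot\nabla v=\tfrac12|Y_v|^2,\qquad v_t+\nabla\tau\cdot\nabla v=\kappa\,\partial_s\hat v+\nabla\tau\cdot\nabla\hat v. \tag{4.1}$$

Extend $w$ to $t<0$ with zero load. By (4.1), the linear energy estimate bounds $Y_w(s)$ in $L^2_{loc}$ in terms of the data, uniformly for bounded $s$. By approximation with smooth solutions, $s\mapsto Y_w(s)$ is continuous in $L^2_{loc}$. Define $V$ on $\Gamma$ by $Y_w(0)=(\sqrt\kappa V,\nabla\hat w(0))$.

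By (3.6), $\nabla\hat w(0)=0$ a.e. on $\Gamma$, and

$$\sqrt\kappa\,\hat w(s)/s\to\sqrt\kappa\,V\quad\text{in }L^2_{loc}\text{ as }s\to0. \tag{4.2}$$

Taking $s<0$ shows that $V\le0$. Put $Y_*=(-\sqrt\kappa\,eV,\nabla\hat w(0))$.

**Theorem 4.1** *Let $d\ge1$, assume (B), and let $(u,\mu,D)$ be any limit point. Then $u=w$ below $\Sigma$, and the restriction of $\mu$ to $\Sigma$ is $\mu_*$. Moreover, $Y_u(s)\to Y_*$ strongly in $L^2_{loc}$ as $s\downarrow0$ outside a null set.*

Thus the outgoing velocity on $\Gamma$ is $-eV$, which is (1.3), and the characteristic part of $\Sigma$ carries no reaction.

**Proof:** Write $h=\sqrt\lambda$ and $L_s=\{0<t-\tau(x)<s\}$.

**(a) Lower bounds.** We claim that, for $s>0$ and continuous $\psi\ge0$ with compact support,

$$\liminf\int_{L_s}\psi\mu_\lambda\ge\int\psi\,d\mu_*,\qquad \liminf\int_{L_s}\psi D_\lambda\ge\int\psi\,dD_*. \tag{4.3}$$

It suffices to prove this along a subsequence of any given sequence. Write

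$$\frac{\hat w(hs',x_0+hy)}h=\frac{\hat w(hs',x_0)}h+\int_0^1y\cdot\nabla\hat w(hs',x_0+\vartheta hy)\,d\vartheta .$$

Multiply by $\sqrt{\kappa(x_0)}$, and use (4.2) and the continuity of $Y_w$. The product tends to $\sqrt{\kappa(x_0)}V(x_0)s'$ in $L^2_{loc}(dx_0)$, uniformly for bounded $(s',y)$. So, along a subsequence and for a.e. $x_0\in\Gamma$, the left side tends to $V(x_0)s'$ in $L^2_{loc}(ds'dy)$.

Fix such an $x_0$, and put $P_0=(\tau(x_0),x_0)$ and $\sigma=\nabla\tau(x_0)$. The functions $\tau_h(y)=(\tau(x_0+hy)-\tau(x_0))/h$ tend locally uniformly to $\sigma\cdot y$. This gives condition (ii) of Lemma 3.1 at $P_0$. Since $\tau$ is 1-Lipschitz and $|\sigma|<1$, on each bounded set we have $\tau(x)\ge\tau(x_0)-\theta|x-x_0|$ for some $\theta<1$. This gives condition (i).

Let $U_h=u_\lambda(P_0+h\,\cdot)/h$ and $O_h=\{y\in(0,1)^d,\ 0<t-\tau_h(y)<R\}$. Averaging over translations in $x$ gives

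$$\int_{L_{Rh}}\psi\mu_\lambda=\int_{\mathbb R^d}dx_0\int_{O_h}\psi(P_0+h\,\cdot)\,U_h^- .$$

The same identity holds for $D_\lambda$, with $2\epsilon|\partial_tU_h^-|^2$ in place of $U_h^-$. Apply Fatou's lemma in $x_0$ and Lemma 3.1, then let $R\to\infty$. By (3.5) we obtain (4.3). In particular $\mu\ge\mu_*$.

**(b) The outgoing energy.** Let $\varphi$ be a weight (3.4), and put

$$J_\lambda(s)=\int\hat\varphi(s)\Big(\tfrac12|Y_{u_\lambda}(s)|^2+\frac{(\hat u_\lambda^-(s))^2}{2\lambda}\Big)dx,\qquad J_*=\tfrac12\int\hat\varphi(0)|Y_*|^2dx .$$

Test (3.3) with $\varphi$ times a function of $t-\tau(x)$. The terms containing derivatives of $\varphi$ have a favourable sign by (3.4), and $u_\lambda=w$ below $\Sigma$. So, for a.e. $s>0$,

$$J_\lambda(s)+\int_{L_s}\varphi D_\lambda\le\tfrac12\int\hat\varphi(0)|Y_w(0)|^2dx+\rho(s),\qquad \rho(s)=C\|f\|_{L^2(L_s\cap\mathcal C)} .$$

Note that $\rho(s)\to0$ as $s\to0$, and that $\frac12|Y_w(0)|^2-\frac12|Y_*|^2$ is the density of $D_*$. By (4.3), for $0<s_1<s_2$,

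$$\limsup_{\lambda\to0}\frac1{s_2-s_1}\int_{s_1}^{s_2}J_\lambda\le J_*+\rho(s_2). \tag{4.4}$$

Weak lower semicontinuity now yields

$$\tfrac12\int\hat\varphi(s)|Y_u(s)|^2dx\le J_*+\rho(s)\quad\text{for a.e. }s>0. \tag{4.5}$$

**(c) Equality.** The cone being arbitrary, $Y_u(s)$ is bounded in $L^2_{loc}$ as $s\downarrow0$. Since $\hat u(s)\to\hat w(0)$, each weak cluster point has the form $(a,\nabla\hat w(0))$, with $a=0$ off $\Gamma$.

Test $\Box u=f+\mu$ with products of a smooth function of $x$ and a function of $t-\tau(x)$, and shrink the layer to $\Sigma$. The integrals over the layer of $f$ and $\nabla u$ tend to zero. So the jump of the conormal derivative (4.1) equals $\mu|_\Sigma$, that is,

$$\mu|_\Sigma=\sqrt\kappa\,(a-\sqrt\kappa V)\,dx .$$

Since $\mu\ge\mu_*$, we get $a\ge\sqrt\kappa\,e|V|$. On the other hand, (4.5) gives $\int\hat\varphi(0)a^2\le\int\hat\varphi(0)\kappa e^2V^2$. Therefore $a=\sqrt\kappa\,e|V|$ and $\mu|_\Sigma=\mu_*$. By (4.5) the weighted norms converge, so the convergence is strong. •

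**Remark 4.1** Every slope occurs. If $f=0$, $v_0=-1$, and $u_0=1+\sigma\cdot x$ near the closed unit ball, with $|\sigma|<1$, then $\tau=1+\sigma\cdot x$ near $0$.

### 4.2 Convergence past the front

**Corollary 4.1** *Assume (B). Let $\mathcal C$ be a cone and $\Omega=\mathcal C\cap\{t>\tau\}$. Suppose that $U$ is $C^2$ near $\overline\Omega$, and that $\Box U=f$ and $U_t\ge0$ in $\Omega$. Suppose also that $U=w$ on $\Sigma\cap\mathcal C$, and that $U_t=-eV$ a.e. on the part of $\Sigma\cap\mathcal C$ above $\Gamma$. Then the whole family $u_\lambda$ tends to $U$ strongly in $H^1_{loc}(\Omega)$.*

**Proof:** We use a relative energy, as in [8], along a sequence that defines a limit point. The difference $Z=u_\lambda-U$ satisfies

$$\partial_t\Big(\tfrac12(Z_t^2+|\nabla Z|^2)+\frac{(u_\lambda^-)^2}{2\lambda}\Big)-\operatorname{div}(Z_t\nabla Z)=-D_\lambda-(\mu_\lambda+\beta\partial_t\mu_\lambda)U_t .$$

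Test with $\psi=\varphi\,\chi(t-\tau)$, where $\chi$ rises linearly from $0$ to $1$ on $[\delta,2\delta]$. Since $\psi U_t$ is Lipschitz, the term containing $U_t$ tends to $-\int\psi U_t\,d\mu\le0$. Expanding $|Y_{u_\lambda}-Y_U|^2$ and using (4.4), we find

$$\limsup_{\lambda\to0}\tfrac12\int\psi(Z_t^2+|\nabla Z|^2)\le J_*+\rho(2\delta)+\frac1\delta\int_\delta^{2\delta}\!\!\int\hat\varphi\big(\tfrac12|Y_U|^2-Y_u\cdot Y_U\big)dx\,ds .$$

Both $Y_u(s)$ and $Y_U(s)$ tend to $Y_*$, so the right side tends to $0$ with $\delta$. Thus the gradients converge strongly. As $u$ and $U$ have the same trace on $\Sigma\cap\mathcal C$, we conclude that $u=U$ in $\Omega$. •

For example, let the data be smooth and $\epsilon<1$. Let $x_0$ minimize $\tau$, and assume $w_t(\tau(x_0),x_0)<0$. Near this point, $\Sigma$ is the smooth spacelike surface $\{w=0\}$, and $-eV$ is smooth and positive. The classical Cauchy problem on $\Sigma$ provides $U$, and the corollary applies in a cone containing $(\tau(x_0),x_0)$.

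## 5 The vibrating string

Let $d=1$ and $f=0$. To pass through successive impacts, we must allow data that depend on $\lambda$ and touch the obstacle. We first work on the whole line.

### 5.1 The explicit solution

Assume:

**(C)** $(u_0,v_0)\in H^1_{loc}\times L^2_{loc}$, $u_0\ge0$, and $v_0=0$ a.e. on $\{u_0=0\}$.

With $\xi=t+x$ and $\eta=t-x$, the free wave is $w=F(\xi)+G(\eta)$. Write $\partial_\pm=\partial_t\pm\partial_x$ and $\bar w(x)=w(\tau(x),x)\ge0$. Evaluating $F'$ and $G'$ on $\Sigma$, we have

$$\bar w'=(1+\tau')F'-(1-\tau')G'\quad\text{a.e.}$$

On $\Gamma$ put $V=F'+G'$. By (3.6), $\bar w'=0$ a.e. on $\Gamma$, so

$$2F'=(1-\tau')V,\qquad 2G'=(1+\tau')V\quad\text{a.e. on }\Gamma. \tag{5.1}$$

Where $\tau>0$ we have $V\le0$ a.e., because $w\ge0$ below $\Sigma$. Where $\tau=0$ we have $V=0$ a.e., by (C). Define

$$U(t,x)=w(t,x)+\frac12\int_{\{y:\ \tau(y)+|x-y|<t\}}\kappa(1+e)|V|\,dy, \tag{5.2}$$

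so that $\Box U=\mu_*$. If $w\geq0$ everywhere, set $U=w$, $\tau=\infty$ and $\mu_*=D_*=0$.

For a weight (3.4), consider the quadratic form

$$B(v)=-\frac14\iint\big(\partial_-\varphi\,(\partial_+v)^2+\partial_+\varphi\,(\partial_-v)^2\big).$$

Both coefficients $-\partial_\pm\varphi$ are at least $\varphi$.

**Lemma 5.1** *Assume (C).*

*(a) Along a.e. line $\xi=$ const, $\partial_+U$ is constant, except that it is multiplied by $-e$ if the line crosses $\Sigma$ above $\Gamma$. The same holds for $\partial_-U$ along the lines $\eta=$ const. In particular, $U$ obeys (1.3).*

*(b) $B(U)=\frac12\int\varphi(0,\cdot)(v_0^2+u_0'^2)\,dx-\int\varphi\,dD_*$.*

*(c) $U\ge0$.*

*(d) On a.e. line $\xi=$ const, $\partial_+U\ge0$ after any point where $U=0$. The same holds for $\partial_-U$ on the lines $\eta=$ const.*

**Proof:** (a) On $\Sigma$ we have $d\xi=(1+\tau')dy$. By (5.2) and (5.1), the jump of $\partial_+U$ is $(1-\tau')(1+e)|V|=-(1+e)\partial_+w$.

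(b) Integrate along characteristics. By (a), the energy lost per unit of $y$ is

$$\tfrac14(1-e^2)V^2\big[(1-\tau')^2(1+\tau')+(1+\tau')^2(1-\tau')\big]=\tfrac12\kappa(1-e^2)V^2 .$$

(c) Let $t>\tau(x)$, and let $(a,b)$ be the interval of integration in (5.2). Then $w(t,x)=F(\tau(b)+b)+G(\tau(a)-a)$, whence

$$2w(t,x)=\bar w(a)+\bar w(b)+\int_a^b\big((1+\tau')F'+(1-\tau')G'\big)dy .$$

The integrand equals $\kappa V$ on $\Gamma$, and $\tau'\bar w'$ where $\tau'=\pm1$. Therefore

$$2U(t,x)=\bar w(a)+\bar w(b)+\int_a^b\big(\tau'\bar w'+\kappa e|V|\big)dy .$$

Let $I$ be a component of $\{\bar w>0\}$. A minimizer $(s,y)$ in the definition of $\tau$ lies on $\Sigma$ and has $\bar w(y)=0$, so $y\notin I$. Thus, on $I$, $\tau$ is a minimum of affine functions, hence concave. Integrating by parts on each component gives $\int_a^b\tau'\bar w'\ge-\bar w(a)-\bar w(b)$.

(d) By (a), once $\partial_+U$ vanishes on a line it remains zero. We discard null sets of lines and distinguish three cases.

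- If the zero of $U$ is at $t=0$, then $\partial_+U=v_0+u_0'=0$ by (C).
- If it is off $\Sigma$ and $t>0$, it is a minimum of a function that is locally a free wave. So $\partial_+U=0$ there.
- Suppose it is $(\tau(y),y)$. The lines through points with $\tau'=-1$ form a null set. If $\tau'(y)=1$, then $\partial_+w=\bar w'(y)=0$. If $y\in\Gamma$, then afterwards $\partial_+U=-e(1-\tau')V\ge0$. •

### 5.2 Stability of the layer

**Lemma 5.2** *Let $\ell=V(t-\sigma x)$, with $V<0$ and $|\sigma|<1$. Let $\mathcal C$ be a cone, translated in time, on whose closed base $\ell>0$. Let $u_n$ solve (1.2) in $\mathcal C$ with $\lambda_n\to0$, and suppose that its data on the base tend in $H^1\times L^2$ to those of $\ell$. Then, for each compact segment $S$ of $\{\ell=0\}$ and each open set $O$ with $S\subset O\subset\mathcal C$,*

$$\liminf\int_O\mu_{\lambda_n}\ge\kappa(1+e)|V|\,|S|,\qquad\liminf\int_OD_{\lambda_n}\ge\tfrac12\kappa(1-e^2)V^2|S|,$$

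*where $|S|$ is the length of the projection of $S$ on the $x$-axis.*

**Proof:** Write $\ell=a\xi+b\eta$ with $a,b<0$. The free waves are $w_n=F_n(\xi)+G_n(\eta)$, with $F_n\to a\xi$ and $G_n\to b\eta$ in $H^1$. By the Hardy–Littlewood maximal theorem, there are $\delta_n\to0$ and sets $N_n$ of measure tending to zero such that

$$|F_n(\xi)-F_n(\xi_0)-a(\xi-\xi_0)|\le\delta_n|\xi-\xi_0|\quad\text{for all }\xi_0\notin N_n\text{ and all }\xi. \tag{5.3}$$

The same holds for $G_n$, outside sets $N_n'$.

Let $I$ be the range of $\xi$ on $S$. For large $n$ and each $\xi_0\in I$, there is an $\eta_0$ with $F_n(\xi_0)+G_n(\eta_0)=0$. The point $(\xi_0,\eta_0)$ is within $o(1)$ of $S$. Call $\xi_0$ *good* if $\xi_0\notin N_n$ and one can take $\eta_0\notin N_n'$.

The set $G_n(N_n')$ has measure at most $\int_{N_n'}|G_n'|\to0$. By (5.3), the restriction of $F_n$ to the complement of $N_n$ has an inverse with Lipschitz constant at most $2/|a|$. Hence the set of points of $I$ that are not good has measure tending to zero.

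If $\xi_0$ is good and $P_n$ is the point with coordinates $(\xi_0,\eta_0)$, then

$$|w_n(Q)-\ell(Q-P_n)|\le C\delta_n|Q-P_n|\quad\text{for all }Q\in\mathcal C .$$

So Lemma 3.1 applies to every sequence of such points, with any $\theta\in(|\sigma|,1)$. Its conclusion is therefore uniform in the good point.

Divide $I$ into intervals $I'$ of length $h_n=\sqrt{\lambda_n}$, up to a shorter remainder. All but a vanishing proportion of them contain a good point. For each of these, take the box $\{\xi\in I',\ |\eta-\eta_0|<Rh_n\}$. The boxes are disjoint and lie in $O$. By Lemma 3.1 and (3.5), each has $\mu_{\lambda_n}$-mass at least

$$h_n\Big(\frac{\kappa(1+e)|V|}{1+\sigma}-o(1)\Big),$$

where $o(1)\to0$ as $n\to\infty$ and then $R\to\infty$. Sum over the boxes and use $|I|=(1+\sigma)|S|$. The proof for $D_{\lambda_n}$ is the same. •

**Proposition 5.1** *Let the data of $u_\lambda$ tend in $H^1_{loc}\times L^2_{loc}$ to data satisfying (C), with $u_\lambda^-(0)/\sqrt\lambda\to0$ in $L^2_{loc}$. Then $u_\lambda\to U$ locally uniformly and in $H^1_{loc}([0,\infty)\times\mathbb R)$, and $u_\lambda^-/\sqrt\lambda\to0$ in $L^2_{loc}$.*

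**Proof:** Let $(u,\mu,D)$ be a limit point. In one dimension the energy bound makes the convergence locally uniform. Hence $\mu$ is supported in $\{u=0\}$. By (3.1),

$$u(\xi,\eta)=w(\xi,\eta)+\tfrac12\mu\{\xi'<\xi,\ \eta'<\eta\}.$$

**(a) The conclusion holds in any cone where $\mu\ge\mu_*$ and $D\ge D_*$.** Put $\nu=\mu-\mu_*$ and

$$Z=u-U=\tfrac12\nu\{\xi'<\xi,\ \eta'<\eta\}\ge0 .$$

On the support of $\nu$ we have $0\le U\le u=0$. Since $Z\in H^1_{loc}$, for a.e. $\eta$ the function $\partial_+Z(\cdot,\eta)$ is the density of the $\xi$-marginal of $\nu|_{\{\eta'<\eta\}}$. It is nonnegative, and it vanishes a.e. on the lines that have not yet met the support of $\nu$. By Lemma 5.1(d), $\partial_+U\,\partial_+Z\ge0$. Likewise $\partial_-U\,\partial_-Z\ge0$. Thus

$$B(u)\ge B(U)+B(Z).$$

On the other hand, test (3.3) with $\varphi$. Using $D\ge D_*$ and Lemma 5.1(b), we get

$$\limsup\Big(B(u_\lambda)+\iint\varphi\,\frac{(u_\lambda^-)^2}{2\lambda}\Big)\le B(U).$$

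Since $B(u)\le\liminf B(u_\lambda)$, it follows that $Z=0$, that $B(u_\lambda-U)\to0$, and that the penalty term tends to zero.

**(b) Below the front.** Step (a) applies to the cones contained in $\{t<\tau\}$, where $\mu_*=D_*=0$. So, along a subsequence and for a.e. $t$, the pair $(u_\lambda,\partial_tu_\lambda)(t)$ tends to $(w,w_t)(t)$ in $H^1_{loc}\times L^2_{loc}$ on $\{x:\tau(x)>t\}$.

**(c) On the front.** For $\mu_*$-a.e. point $P_0=(t_0,x_0)$ the following hold:

- $t_0>0$, $V(x_0)<0$, and $\sigma=\tau'(x_0)$ satisfies $|\sigma|<1$;
- $x_0$ is a Lebesgue point of the densities (3.7);
- $t_0+x_0$ and $t_0-x_0$ are $L^2$-Lebesgue points of $F'$ and $G'$ respectively.

For the last item, the maps $x\mapsto\tau(x)\pm x$ have nonzero derivative on $\Gamma$, so they pull null sets back to null subsets of $\Gamma$.

Put $c=1-|\sigma|$ and $\ell=V(x_0)(t-\sigma x)$. On the segment $\{t=-1,\ |x|\le1+c\}$ we have $\ell>0$. As $r\to0$, the Cauchy data of $w(P_0+r\,\cdot)/r$ on this segment tend to those of $\ell$, and the corresponding unscaled segment lies below $\Sigma$.

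Choose $r_n\to0$ such that $t_0-r_n$ is one of the times in (b). Let $B_n$ be the closed disc with centre $P_0$ and radius $cr_n/2$. Choose $\lambda_n$ in the subsequence so small that:

- $\lambda_n/r_n^2\to0$;
- the data of $u_{\lambda_n}(P_0+r_n\,\cdot)/r_n$ on the segment tend to those of $\ell$;
- $\int_{B_n}\mu_{\lambda_n}\le\mu(B_n)+r_n/n$ and $\int_{B_n}D_{\lambda_n}\le D(B_n)+r_n/n$.

The rescaled functions solve (1.2) with parameter $\lambda_n/r_n^2$ and the same $\epsilon$. Lemma 5.2 gives

$$\mu(B_n)\ge\mu_*(B_n)-o(r_n),\qquad D(B_n)\ge D_*(B_n)-o(r_n).$$

By the Besicovitch differentiation theorem, $\mu\ge\mu_*$ and $D\ge D_*$. Step (a) now applies to every cone. The limit is $U$ for every limit point, so the whole family converges. •

### 5.3 The clamped string

Consider (1.2) on $(0,L)$, with $f=0$ and $u=1$ at both ends. The system for $(u-1,p)$ is a Lipschitz perturbation of the wave group on $L^2\times H^{-1}$. For data in the domain $H^1_0\times L^2$ of the generator, it therefore has a unique global strong solution [14, Ch. 6]. The total energy is nonincreasing by (3.3).

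**Theorem 5.1** *Let $\epsilon\ge0$. Let $u_0\in1+H_0^1(0,L)$ and $v_0\in L^2(0,L)$, with $u_0\ge0$ and $v_0=0$ a.e. on $\{u_0=0\}$. For every $T$, the whole family $u_\lambda$ converges uniformly and in $H^1((0,T)\times(0,L))$ to a function $u$ satisfying*

$$u\ge0,\qquad\Box u=\mu\ge0,\qquad\operatorname{supp}\mu\subset\{u=0\}.$$

*For $t\le T$, the measure $\mu$ is carried by the spacelike parts of finitely many 1-Lipschitz fronts, on which (1.3) holds a.e. The limit is computed by repeated use of (5.2).*

**Proof:** By the energy bound, there is $\delta\in(0,L/4)$ such that $|u_\lambda-1|\le\frac12$ within distance $2\delta$ of the ends, for all $t$ and $\lambda$. Extend $u_\lambda-1$ by odd reflection across each end. The extension solves (1.2) on $(-2\delta,L+2\delta)$, since the penalty is inactive near the ends.

Fix a time $t_1$, and extend the data at $t_1$ to the whole line, with constant position and zero velocity outside this interval. By uniqueness in cones, the resulting solution equals $u_\lambda$ on $[t_1,t_1+\delta]\times[0,L]$. With $t_1=0$, Proposition 5.1 proves convergence on $[0,\delta]$.

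Suppose that the family converges on $[0,T_n]$, uniformly and in $H^1$, and that $u_\lambda^-/\sqrt\lambda\to0$ in $L^2$ there. Every sequence $\lambda\to0$ then has a subsequence along which, for a.e. $t_1\in(T_n-\delta/2,T_n)$, the data at time $t_1$ converge as required in Proposition 5.1. Their limit satisfies (C) for a.e. $t_1$, because $u_t=0$ a.e. on $\{u=0\}$. So the subsequence converges in the same sense on $[0,T_n+\delta/2]$, and its limit after $t_1$ is given by (5.2).

Any two such subsequences can use the same $t_1$, so they have the same limit. Hence the whole family converges on $[0,T_n+\delta/2]$. Finitely many steps reach $T$, and Lemma 5.1 gives the stated properties at each step. •
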